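# A Few Blind Spots Go a Long Way: How Much Disentanglement It Takes to Remove Reasoning Shortcuts over Binary Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-Symbolic (NeSy) predictors can fit their labels perfectly with the wrong concepts, a failure known as a *reasoning shortcut*. Two established remedies are richer labels and *disentanglement*, which forbids each of the $k$ learned concepts to depend on any of the other $k-1$ ground-truth concepts. We determine how far these remedies can be reduced when both can be designed freely, for uniformly distributed binary concepts and deterministic labels. A *blind spot* is the requirement that the marginal distribution of one learned concept ignore one ground-truth concept. With $\rho$ blind spots per concept on average, the least label entropy that excludes all shortcuts, deterministic or not, is $(1-\rho)k+\frac12\log_2k+O(1)$ for $0<\rho<1$, is $\frac12\log_2k+O(1)$ for $1<\rho<2$, and is $\Theta(1)$ for $\rho>2$. We also give an explicit task with $O(k^2)$ labels for which $k-1$ blind spots suffice, out of the $k(k-1)$ that disentanglement imposes.

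## 1 Introduction

NeSy predictors extract concepts from a sub-symbolic input and then apply prior knowledge to infer a label [2]. They are usually trained on labels alone. Marconato, Teso, Vergari and Passerini [1] showed that this objective has unintended optima, called *reasoning shortcuts* (RSs), and analyzed several ways of removing them.

Their analysis of the concept extractor covers two extremes. An *unrestricted* extractor admits RSs unless the label determines every concept, which for $k$ uniform binary concepts takes $k$ bits per example. A *disentangled* extractor needs far less: in their experiments on exhaustive data, a sum or a parity was enough. But disentanglement amounts to $k(k-1)$ invariances, and these are hard to guarantee when all concepts are read from the same image.

We ask how many of these invariances, which we call *blind spots*, are really needed. We work with the population loss, uniform binary concepts and deterministic labels, and we let the designer choose both the knowledge and the position of the blind spots. The answer has two thresholds. Below one blind spot per concept, each blind spot saves one bit of label information, up to a logarithmic term. Between one and two per concept, further blind spots save at most a constant. Above two, a bounded expected number of label bits grounds any number of concepts.

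**Contributions.** In this setting, we: (*i*) Determine the optimal label entropy up to an additive constant, for every fixed average number of blind spots per concept other than $1$ and $2$. (*ii*) Prove a lower bound that holds for all knowledge and all placements of the blind spots. (*iii*) Construct tasks that attain it. (*iv*) Show that, with polynomially many labels and any fixed average above one, concept error can be kept within a polynomial factor of label error.

## 2 Partially Disentangled Predictors

**Notation.** We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. For $\mathbf g\in\{0,1\}^k$ and $D\subseteq[k]$, the vector $\mathbf g_D$ is the restriction of $\mathbf g$ to $D$, and $\mathbf g\oplus D$ is $\mathbf g$ with the coordinates in $D$ flipped. Entropies $\mathsf H$ are in bits and $\log=\log_2$.

**The data.** We use the generative process of [1], with ground-truth concepts $\mathbf G\in\{0,1\}^k$ and an independent style $\mathbf S$ that has a density. We assume:

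- **A1.** The input is $\mathbf X=f(\mathbf G,\mathbf S)$, with $f$ invertible.
- **A2.** The label is $Y=\beta(\mathbf G)$, where the map $\beta$ is the prior knowledge.
- **U.** $\mathbf G$ is uniform on $\{0,1\}^k$.

The label may be a tuple. This covers multi-task learning, and also concept supervision, in which some coordinates of $\mathbf G$ are part of $Y$.

**The predictor.** A concept extractor is any measurable conditional distribution $p_\theta(\mathbf C\mid\mathbf X)$ on $\{0,1\}^k$. As in DeepProbLog (DPL) [2], the label distribution and the loss are

$$p_\theta(y\mid\mathbf x)=\sum_{\mathbf c:\,\beta(\mathbf c)=y}p_\theta(\mathbf c\mid\mathbf x),\qquad \mathcal L=\mathbb E[-\ln p_\theta(Y\mid\mathbf X)].$$

Averaging out the style gives $p(\mathbf c\mid\mathbf g)=\mathbb E_{\mathbf S}\,p_\theta(\mathbf c\mid f(\mathbf g,\mathbf S))$. In [1, Section 5.4], an extractor is disentangled if $p(\mathbf c\mid\mathbf g)=\prod_ip(c_i\mid g_i)$. We keep only some of the invariances that this implies.

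**Definition 1.** An *architecture* is a tuple $R=(R_1,\dots,R_k)$ with $R_i\subseteq[k]\setminus\{i\}$. An extractor *complies* with $R$ if, for every $i$, the marginal $p(C_i\mid\mathbf g)$ does not depend on $\mathbf g_{R_i}$. We then say that concept $i$ is *blind* to $R_i$. The number of *blind spots* is $\|R\|=\sum_i|R_i|$.

Since $i\notin R_i$, compliance means exactly that the error probability

$$\delta_i(\mathbf g)=p(C_i\ne g_i\mid\mathbf g)$$

does not depend on $\mathbf g_{R_i}$. A blind spot therefore forces every mistake to be repeated on another concept vector.

**Example 1.** Let $k=4$, let concept $i$ be blind to concept $i-1$ for $i\ge2$, and let

$$\beta(\mathbf g)=\big(g_1,\ 3\cdot\mathbb 1\{g_1\ne g_2\}+2\cdot\mathbb 1\{g_2\ne g_3\}+\mathbb 1\{g_3\ne g_4\}\big).$$

The vectors $0111$ and $0010$ have the same label, so an unrestricted extractor can confuse them at no cost. A compliant one cannot. If it reads $0111$ as $0010$, it errs on concept $2$, and must also err on $1111$. If it reads $0010$ as $0111$, it errs on concept $4$, and must also err on $0000$. Neither $1111$ nor $0000$ shares its label with another vector, so both mistakes increase the loss.

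## 3 The Cost of Removing Reasoning Shortcuts

An extractor is *optimal* if $\mathcal L=0$. Equivalently, $p(\mathbf c\mid\mathbf g)>0$ implies $\beta(\mathbf c)=\beta(\mathbf g)$. It is an RS if it is optimal and $p(\mathbf g\mid\mathbf g)<1$ for some $\mathbf g$. This is the population form of [1, Definition 1]. An RS is *deterministic* if $p(\cdot\mid\mathbf g)$ is a point mass for every $\mathbf g$.

**Definition 2.** A pair $(\beta,R)$ *grounds* concept $i$ if $\delta_i\equiv0$ for every optimal extractor that complies with $R$. The pair is *shortcut-free* if it grounds all concepts. The cost of removing RSs with $b$ blind spots is

$$\mathsf H^*(k,b)=\min\{\mathsf H(\beta(\mathbf G)):(\beta,R)\text{ is shortcut-free and }\|R\|\le b\}.$$

Up to one question, this is the expected number of yes/no questions needed to annotate an example. A grounded concept stays grounded when blind spots or label components are added. Hence a shortcut-free task, used as an auxiliary task, removes the RSs of every other task over the same concepts and architecture.

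Our main result is the following.

**Theorem 1.** *Assume **A1**, **A2** and **U**. Fix $\rho>0$ and let $b=\lfloor\rho k\rfloor$. As $k\to\infty$,*

$$\mathsf H^*(k,b)=\begin{cases}(1-\rho)k+\frac12\log k+O(1)&\text{if }\rho<1,\\[2pt] \frac12\log k+O(1)&\text{if }1<\rho<2,\\[2pt] \Theta(1)&\text{if }\rho>2,\end{cases}$$

*where the implied constants depend only on $\rho$. For $\rho=1$, the cost lies between $\frac12\log k-1$ and $\frac32\log k+3$.*

Section 4 gives the lower bounds and Section 5 the constructions. The proofs are collected in Appendix A.

## 4 Properties of Shortcut-free Knowledge

**Private subcubes.** We first show that the absence of RSs forces each label class to be thin in many directions at once.

**Lemma 2.** *Under **A1**, **A2** and **U**, let $(\beta,R)$ be shortcut-free. Then there are sets $A(\mathbf g)\subseteq[k]$ such that: (i) $\beta(\mathbf g\oplus D)\ne\beta(\mathbf g)$ for every $\mathbf g$ and every nonempty $D\subseteq A(\mathbf g)$. (ii) $\Pr[i\in A(\mathbf G)]\ge2^{-|R_i|}$ for every $i$.*

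So each vector is the only member of its label class in some subcube. With one blind spot per concept, these subcubes have average dimension at least $k/2$. At this dimension, a bound of Meshulam [12, 13] starts to force small classes. A version of that bound for unequal dimensions gives the next result.

**Theorem 3.** *Under **A1**, **A2** and **U**, let $(\beta,R)$ be shortcut-free. If $n_0$ concepts have no blind spot and $n_1$ have exactly one, then*

$$\mathsf H(Y)\ge n_0+\tfrac12\log(n_1+1)-1.\tag{1}$$

*Consequently, for $0\le b\le2k$,*

$$\mathsf H^*(k,b)\ge\max\{k-b,0\}+\tfrac12\log\big(1+\min\{b,2k-b\}\big)-1.\tag{2}$$

*Moreover, $\mathsf H^*(k,b)\ge2^{-b/k}$ for every $b\ge0$.*

**Which shortcuts are counted.** The RSs behind Theorem 3 can be expressed in DPL, because they output a single concept vector for each input. However, that vector may depend on the style, so they need not be among the deterministic optima counted in [1, Theorem 2]. We prove the logarithmic term only when all RSs must be excluded.

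The bound $\mathsf H(Y)\ge n_0$ holds even if only deterministic RSs are excluded. Indeed, suppose two vectors have the same label and differ only on concepts without blind spots. Sending one to the other and fixing all remaining vectors is then a compliant deterministic RS. All our constructions exclude both kinds of RS.

## 5 Analysis of Mitigation Strategies

Table 1 lists the constructions. Both basic strategies use blind spots to move a mistake to a concept vector on which it changes the label.

**Table 1: Shortcut-free designs for $k$ uniform binary concepts.** The last three rows are optimal up to an additive constant.

| Mitigation | Blind spots (at most) | Label entropy (at most) | Result |
|---|---|---|---|
| Supervise all concepts | $0$ | $k$ | [1] |
| One chain | $k-1$ | $\frac32\log k+3$ | Corollary 5 |
| Supervision and short chains | $\rho k$, $0<\rho<1$ | $(1-\rho)k+\frac12\log k+O(1)$ | Theorem 1 |
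| Hashing and short chains | $\rho k$, $1<\rho<2$ | $\frac12\log k+O(1)$ | Theorem 1 |
| Hashing | $\rho k$, $\rho>2$ | $O(1)$ | Proposition 7 |

### 5.1 Chain-based Mitigation

A *chain* of length $h$ is a sequence $(i_0,\dots,i_h)$ of distinct concepts with $i_{t-1}\in R_{i_t}$ for $1\le t\le h$. Its *root* is $i_0$ and its *checksum* is

$$\sum_{t=1}^h(h+1-t)\,\mathbb 1\{g_{i_t}\ne g_{i_{t-1}}\}.$$

**Proposition 4.** *Under **A1**, **A2** and **U**, consider pairwise disjoint chains with grounded roots, and let $F$ be the sum of their checksums. (i) If the label determines $F$, all concepts in the chains are grounded. (ii) If the chains have length at most $h$ and contain $n\ge1$ non-root concepts in total, then $\mathsf H(F(\mathbf G))\le\frac12\log n+\log h+2$.*

Take the single chain $(1,\dots,k)$ and the label $Y=(G_1,F(\mathbf G))$, which grounds the root directly. This gives:

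**Corollary 5.** *Under **A1**, **A2** and **U**, there is a shortcut-free pair with $k-1$ blind spots, at most $k(k-1)+2$ labels, and label entropy at most $\frac32\log k+3$.*

The restriction on the extractor is mild. There are $2^{k2^k}$ deterministic maps from ground-truth to learned concepts. Disentanglement keeps $4^k$ of them, while the chain keeps $2^{(k+1)2^{k-1}}$, more than the square root of the total. Yet only the identity is optimal.

The number of blind spots is nearly the least possible: by (2), polynomially many labels require $k-O(\log k)$ of them. The task is also tractable, since dynamic programming along the chain computes the label distribution of a factorized extractor in $O(k^3)$ operations.

The proof of (*i*) uses only that $\mathbf G$ has full support, and it applies to any common alphabet. Thus $k$ concepts with $m$ values each can be grounded with $k-1$ blind spots and $O(mk^2)$ labels.

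### 5.2 Hash-based Mitigation

With two blind spots per concept, the subcubes of Lemma 2 need only have average dimension $k/4$. Ellis [13] showed that sets with private subcubes of this dimension can have constant density. The difficulty is to place the subcubes so that every mistake can be moved into one.

**Proposition 6.** *For every $n\ge1$ there is a function $\psi:\{0,1\}^{3n}\to\mathbb Z$ whose entropy on uniform inputs is below $5$ bits. It is computable in polynomial time from a description of $n^2+n$ bits, and it has the following property under **A1**, **A2** and **U**.*

*Let $z_i,a_i,a'_i$, for $i\in[n]$, be $3n$ distinct concepts, and evaluate $\psi$ on them. Let $T$ be a possibly empty set of further concepts. Suppose that:*

- *all $a_i$ and $a'_i$ are grounded;*
- *each $z_i$ is blind to $\{a_i,a'_i\}\cup T$;*
- *$\psi(\mathbf c)=\psi(\mathbf g)$ whenever $\beta(\mathbf c)=\beta(\mathbf g)$ and $\mathbf g_T=\mathbf 0$.*

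*Then all $z_i$ are grounded.*

Five bits thus ground a third of the concepts, given the other two thirds. Repeating the step takes about $\log_{3/2}k$ rounds. The set $T$ allows the labels of later rounds, which concern few concepts, to be reported only rarely. This keeps the total entropy bounded.

**Proposition 7.** *Under **A1**, **A2** and **U**, for every $0<\varepsilon\le1$ there is a shortcut-free pair with at most $(2+\varepsilon)k$ blind spots and label entropy $O(\log(2/\varepsilon))$. The implied constant is absolute.*

## 6 Case Studies

We now examine three questions analytically, still under **A1**, **A2** and **U**.

**Q1: Symmetric knowledge needs quadratically many blind spots.** Suppose $\beta$ is invariant under permutations of the concepts, as sums and parities are. If $j\notin R_i$ and $i\notin R_j$ for some $i\ne j$, then exchanging these two concepts is a compliant RS. Such knowledge therefore needs at least $\binom k2$ blind spots. The linear budgets above depend on choosing the task.

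**Q2: Shared blind spots save little.** Suppose all $R_i$ lie in one set $T$ of size $r$, and write $\mathbf g=(\mathbf u,\mathbf z)$ with $\mathbf u=\mathbf g_T$. If $\mathbf z\ne\mathbf z'$ satisfy $\beta(\mathbf u,\mathbf z)=\beta(\mathbf u,\mathbf z')$ for all $\mathbf u$, then replacing $\mathbf z$ by $\mathbf z'$ is a compliant RS. For a shortcut-free pair, the $2^r$ labels $\beta(\mathbf u,\mathbf z)$ therefore determine $\mathbf z$, and

$$k-r\le\sum_{\mathbf u}\mathsf H(Y\mid\mathbf G_T=\mathbf u)\le2^r\,\mathsf H(Y).$$

For fixed $r$, the cost remains linear in $k$.

**Q3: The guarantee can be made stable.** The results above concern exact optima. A different construction, at the price of $O(\log k)$ label bits, controls all compliant extractors.

**Theorem 8.** *Assume **A1**, **A2** and **U**, and fix an integer $t\ge0$. There is an explicit pair $(\beta,R)$ with $\|R\|\le(1+2^{-t})k$, with all $|R_i|\le2$, and with at most $k^{t+2+o(1)}$ labels, such that every compliant extractor satisfies*

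$$\Pr[\mathbf C\ne\mathbf G]\ \le\ k^{2t+4+o(1)}\Pr[\beta(\mathbf C)\ne\beta(\mathbf G)]\ \le\ k^{2t+4+o(1)}\mathcal L.$$

*Here $\mathbf C$ is drawn from $p_\theta(\cdot\mid\mathbf X)$.*

An inverse-polynomial loss thus certifies accurate concepts, although each concept vector has probability only $2^{-k}$.

## 7 Related Work

**Reasoning shortcuts.** The closest work is [1], from which we take the model and the mitigation strategies. See [3] for a survey. Wang, Tsamoura and Roth [4] and He and Li [5] give learnability conditions when a classifier is applied separately to each instance, which builds in disentanglement. Yang et al. [6] bound shortcut risk through the complexity of the knowledge. Bortolotti et al. [7] treat learned inference layers. Takemura, Inoue and Nishino [8] study the complexity of detecting and repairing RSs, and the number of concept queries that resolves them. Xu [9] studies their value symmetries. To our knowledge, the trade-off between the number of invariances and label information has not been determined before.

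**Relation to disentanglement.** Blind spots follow the interventional view of Suter et al. [10], in which a feature should not respond to changes in other factors. Zheng, Ng and Zhang [11] identify continuous latent variables from sparsity of the mixing function. Here the mixing is arbitrary, and almost all dependencies of the extractor are allowed.

**Combinatorics and coding.** Theorem 3 adapts Ellis's proof [13] of Meshulam's bound [12], which rests on an inequality of Bollobás [14]. Ellis's random construction also suggested Proposition 6. The label used there is the error of a minimum-hash estimate of a set's size, and its tail bounds are the standard ones [15, 16]. The chain checksum is a Varshamov–Tenengolts sum [17] of consecutive differences, of the kind Levenshtein used for deletion codes [18]. Our use of these objects to exclude RSs appears to be new. Functions that expose restricted tampering are also studied as non-malleable extractors [19].

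## 8 Conclusion

For uniform binary concepts and freely designed deterministic labels, we determined the cost of removing RSs up to an additive constant, away from two thresholds. A linear number of well-placed invariances is enough to bring the cost from $k$ bits down to a constant.

Several questions remain open. We do not know the leading constant at $\rho=1$, or the order of growth at $\rho=2$. We do not know whether the logarithmic lower bound holds when only deterministic RSs are counted. Above the second threshold we bound the entropy of the label, and it is open whether the number of labels can be bounded too. Finally, all our constructions need exhaustive data, and we make no claim that gradient descent finds the optimum.

## A Proofs

### A.1 Proof of Lemma 2: Private Subcubes

**Proof plan.** We describe RSs as the nonzero nonnegative solutions of a linear system, and read the sets $A(\mathbf g)$ off a dual certificate.

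(1) Every conditional distribution $p(\mathbf c\mid\mathbf g)$ is induced by an extractor. Since $\mathbf S$ has a density, for each $\mathbf g$ we can partition the style space into parts of probabilities $p(\mathbf c\mid\mathbf g)$. By **A1**, the extractor can recover $(\mathbf g,\mathbf s)$ and output the $\mathbf c$ whose part contains $\mathbf s$. This output is a point mass, so it is factorized, as DPL requires.

(2) Call $(\mathbf g,D)$ *allowed* if $D\ne\emptyset$ and $\beta(\mathbf g\oplus D)=\beta(\mathbf g)$. If no pair is allowed, take $A(\mathbf g)=[k]$. Otherwise, introduce a variable $\mu(\mathbf g,D)$ for each allowed pair, put $d_i(\mathbf g)=\sum_{D\ni i}\mu(\mathbf g,D)$, and consider the system

$$d_i(\mathbf g)-d_i(\mathbf g\oplus\{j\})=0\qquad\text{for all }i\in[k],\ j\in R_i,\ \mathbf g\in\{0,1\}^k.\tag{3}$$

Suppose it has a nonzero solution $\mu\ge0$. Rescale so that $\sum_D\mu(\mathbf g,D)\le1$ for every $\mathbf g$. Set $p(\mathbf g\oplus D\mid\mathbf g)=\mu(\mathbf g,D)$ and put the remaining mass on $\mathbf g$. Then $\delta_i=d_i$, so step (1) yields a compliant RS. Hence no such solution exists.

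(3) Gordan's theorem [20] states that if $M\mu=0$ has no nonzero solution $\mu\ge0$, then some $\lambda$ makes every entry of $M^\top\lambda$ positive. Apply it to system (3), and define

$$u_i(\mathbf g)=\sum_{j\in R_i}\big(\lambda_{i,j,\mathbf g}-\lambda_{i,j,\mathbf g\oplus\{j\}}\big).$$

The conclusion is that $\sum_{i\in D}u_i(\mathbf g)>0$ for every allowed $(\mathbf g,D)$.

Let $A(\mathbf g)=\{i:u_i(\mathbf g)\le0\}$. No nonempty $D\subseteq A(\mathbf g)$ gives an allowed pair, which proves (*i*).

Now fix $i$ and the coordinates outside $R_i$. The values of $u_i$ on the resulting $2^{|R_i|}$ vectors sum to zero, because each multiplier appears once with each sign. At least one of these values is nonpositive, which proves (*ii*). ∎

### A.2 Proof of Theorem 3: Lower Bound on the Label Entropy

**Proof plan.** We bound the size of each label class in terms of the dimensions of its private subcubes, and then average by convexity.

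(1) Let $I_0$, $I_1$ and $I_2$ be the sets of concepts with zero, one, and at least two blind spots. Write $n=n_1$. Take $A$ from Lemma 2 and put $a(\mathbf g)=|A(\mathbf g)\cap I_1|$. Then $I_0\subseteq A(\mathbf g)$ for all $\mathbf g$, and $\mathbb E\,a(\mathbf G)\ge n/2$.

Partition $\{0,1\}^k$ into blocks according to the value of $(\beta(\mathbf g),\mathbf g_{I_2})$, and let $B(\mathbf g)$ be the block of $\mathbf g$. By uniformity,

$$\mathsf H(Y)\ge\mathsf H(Y\mid\mathbf G_{I_2})=n_0+n-\mathbb E\log|B(\mathbf G)|.\tag{4}$$

(2) Bollobás's inequality [14] states that if finite sets $P_s,Q_s$ satisfy $P_s\cap Q_{s'}=\emptyset$ exactly when $s=s'$, then $\sum_s\binom{|P_s|+|Q_s|}{|P_s|}^{-1}\le1$.

Fix a block $B$ and a vector $\mathbf v\in\{0,1\}^{I_1}$. For $\mathbf g\in B$, put

$$P_{\mathbf g}=\{i\in I_1:g_i\ne v_i\},\qquad Q_{\mathbf g}=I_1\setminus A(\mathbf g).$$

Let $B_{\mathbf v}$ consist of those $\mathbf g\in B$ with $P_{\mathbf g}\cap Q_{\mathbf g}=\emptyset$. Suppose $\mathbf g,\mathbf g'\in B_{\mathbf v}$ and $P_{\mathbf g'}\cap Q_{\mathbf g}=\emptyset$. Then $\mathbf g$ and $\mathbf g'$ agree on $Q_{\mathbf g}\cup I_2$, so they differ only inside $A(\mathbf g)$. They have the same label, so Lemma 2(*i*) gives $\mathbf g=\mathbf g'$. The inequality therefore applies to $B_{\mathbf v}$.

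Now sum it over all $\mathbf v$. A vector $\mathbf g\in B$ with $a(\mathbf g)=a$ belongs to $B_{\mathbf v}$ with $|P_{\mathbf g}|=l$ for exactly $\binom al$ choices of $\mathbf v$. Thus

$$\sum_{\mathbf g\in B}m(a(\mathbf g))\le2^n,\qquad\text{where}\quad m(a)=\sum_{l=0}^a\frac{\binom al}{\binom{l+n-a}{l}}=\frac{\sum_{j=0}^a\binom nj}{\binom na}.$$

By concavity, the average of $\log m(a(\mathbf g))$ over $B$ is at most $n-\log|B|$. Together with (4), this gives

$$\mathsf H(Y)\ge n_0+\mathbb E\log m(a(\mathbf G)).\tag{5}$$

If $n=0$, then $m=1$ and (1) follows. Assume from now on that $n\ge1$.

(3) For real $a\in[0,n]$, let

$$J(a)=\int_0^1(1+x)^a(1-x)^{n-a}\,dx.$$

This function is increasing, and it is log-convex by Hölder's inequality. For integer $a$, expand $(1+x)^a$, evaluate the beta integrals, and apply Pascal's rule:

$$J(a)=\sum_{l=0}^a\binom al\frac{l!\,(n-a)!}{(l+n-a+1)!}=\frac{\sum_{j=0}^a\binom{n+1}j}{(n+1)\binom na}\le\frac{2m(a)}{n+1}.$$

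Jensen's inequality and $\mathbb E\,a(\mathbf G)\ge n/2$ now give

$$\mathbb E\log m(a(\mathbf G))\ge\log\Big(\frac{n+1}2J(n/2)\Big).$$

Let $\omega_j=\int_0^{\pi/2}\cos^j\phi\,d\phi$. Substituting $x=\sin\phi$ shows that $J(n/2)=\omega_{n+1}$. By Wallis's identity, $\omega_{n+1}^2\ge\omega_{n+1}\omega_{n+2}=\pi/(2(n+2))$. Hence

$$\Big(\frac{n+1}2J(n/2)\Big)^2\ge\frac{\pi(n+1)^2}{8(n+2)}\ge\frac{\pi(n+1)}{12}\ge\frac{n+1}4.$$

With (5), this proves (1).

(4) Suppose $\|R\|\le b\le2k$. Then $n_0\ge k-b$ and $2n_0+n_1\ge2k-b$. Write $n_0=\max\{k-b,0\}+e$, where $e\ge0$ is an integer. The second inequality becomes $n_1+2e\ge\min\{b,2k-b\}$. Therefore

$$1+\min\{b,2k-b\}\le(n_1+1)(1+2e)\le(n_1+1)4^e,$$

and (2) follows from (1).

Finally, for any $b$, some concept has $|R_i|\le b/k$. By Lemma 2,

$$\mathsf H(Y)\ge\mathsf H(Y\mid\mathbf G_{[k]\setminus\{i\}})=\Pr[\beta(\mathbf G\oplus\{i\})\ne\beta(\mathbf G)]\ge2^{-b/k}.\qquad∎$$

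### A.3 Proof of Proposition 4: Chains

**Point (*i*).** Within a chain, write $\sigma_t(\mathbf g)=\mathbb 1\{g_{i_t}\ne g_{i_{t-1}}\}$. Let $\Phi(\mathbf g)$ be the sum over all chains of $\sum_tt\,\sigma_t(\mathbf g)$. The weights of $\Phi$ increase along each chain, while those of $F$ decrease.

Take a compliant optimal extractor. Call $\mathbf g$ *bad* if $\delta_i(\mathbf g)>0$ for some concept $i$ in a chain. Suppose a bad vector exists, and choose one that minimizes $\Phi$. Choose $\mathbf c$ with $p(\mathbf c\mid\mathbf g)>0$ that differs from $\mathbf g$ somewhere on the chains. Call position $t$ of a chain *wrong* if $c_{i_t}\ne g_{i_t}$. Roots are not wrong, since they are grounded.

We claim that $\sigma_t(\mathbf g)=0$ at every wrong position. Otherwise, form $\mathbf g'$ by replacing $g_{i_{t-1}}$ with $g_{i_t}$. Concept $i_t$ is blind to $i_{t-1}$, so $\mathbf g'$ is bad. The replacement turns $\sigma_t$ from $1$ to $0$. Since the chains are disjoint, the only other indicator that can change is $\sigma_{t-1}$, when $t\ge2$. Thus $\Phi(\mathbf g')\le\Phi(\mathbf g)-t+(t-1)$, contradicting minimality.

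Now let $u,\dots,v$ be a maximal run of wrong positions in a chain of length $h$. Compare the checksum at $\mathbf c$ with that at $\mathbf g$:

- We have $c_{i_{u-1}}=g_{i_{u-1}}=g_{i_u}\ne c_{i_u}$, so term $u$ increases by $h+1-u$.
- Terms $u+1,\dots,v$ vanish at $\mathbf g$, so they do not decrease.
- Term $v+1$, if present, decreases by at most $h-v$.

The net increase is at least $v+1-u\ge1$. Different runs involve disjoint sets of terms, and all other terms are unchanged. Hence $F(\mathbf c)>F(\mathbf g)$, which contradicts $\beta(\mathbf c)=\beta(\mathbf g)$.

**Point (*ii*).** Under **U**, the $n$ indicators are independent fair bits, so $\operatorname{Var}F\le nh^2/4$. Every integer-valued variable $F$ satisfies $\mathsf H(F)\le\frac12\log\big(2\pi e(\operatorname{Var}F+\frac1{12})\big)$ [21, Chapter 8]. Here the argument of the logarithm is at most $2\pi e\,nh^2/3<16nh^2$, which gives the bound. ∎

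### A.4 Proof of Proposition 6: A Label of Constant Entropy

Write $z_i(\mathbf g)$, $a_i(\mathbf g)$ and $a'_i(\mathbf g)$ for the values of these concepts in $\mathbf g$. Define

$$U(\mathbf g)=\{i\in[n]:z_i(\mathbf g)=a'_i(\mathbf g)\},$$

$$W(\mathbf g)=\{\mathbf w\in\{0,1\}^n:w_i=a_i(\mathbf g)\text{ for all }i\notin U(\mathbf g)\}.$$

Thus $W(\mathbf g)$ is a subcube with $2^{|U(\mathbf g)|}$ elements.

Given an invertible $M\in\mathbb F_2^{n\times n}$ and a vector $\mathbf v\in\mathbb F_2^n$, let $r(\mathbf w)\in[2^n]$ be one plus the integer with binary expansion $M\mathbf w+\mathbf v$. Let $\mathbf w(\mathbf g)$ be the unique minimizer of $r$ on $W(\mathbf g)$, and set

$$\psi(\mathbf g)=|U(\mathbf g)|-n+\lceil\log r(\mathbf w(\mathbf g))\rceil.$$

The minimum can be found one binary digit at a time by Gaussian elimination, so $\psi$ is computable in polynomial time.

**Grounding.** This part holds for every choice of $(M,\mathbf v)$. Take a compliant optimal extractor, and call $\mathbf g$ *bad* if $\mathbf g_T=\mathbf 0$ and $\delta_{z_i}(\mathbf g)>0$ for some $i$. Since every $z_i$ is blind to $T$, it suffices to show that no vector is bad.

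Suppose otherwise. Choose a bad $\mathbf g$ with $|U(\mathbf g)|$ as large as possible. Subject to this, minimize the number of indices $i$ with $a_i(\mathbf g)\ne w_i(\mathbf g)$. Choose $\mathbf c$ with $p(\mathbf c\mid\mathbf g)>0$ such that $D=\{i:z_i(\mathbf c)\ne z_i(\mathbf g)\}$ is nonempty.

Let $i\in D$. By blindness, flipping $a_i$ or $a'_i$ in $\mathbf g$ gives another bad vector. If $i\notin U(\mathbf g)$, flipping $a'_i$ would enlarge $U$. Hence $i\in U(\mathbf g)$. Flipping $a_i$ then leaves $U$, $W$ and $\mathbf w$ unchanged, so minimality gives $a_i(\mathbf g)=w_i(\mathbf g)$.

The vectors $\mathbf c$ and $\mathbf g$ agree on all $a_i$ and $a'_i$, which are grounded. Therefore $U(\mathbf c)=U(\mathbf g)\setminus D$ and

$$W(\mathbf c)=\{\mathbf w\in W(\mathbf g):w_i=a_i(\mathbf g)\text{ for all }i\in D\}.$$

This subset of $W(\mathbf g)$ still contains $\mathbf w(\mathbf g)$, so $\mathbf w(\mathbf c)=\mathbf w(\mathbf g)$. It follows that $\psi(\mathbf c)=\psi(\mathbf g)-|D|$. This is impossible, because $\beta(\mathbf c)=\beta(\mathbf g)$ and $\mathbf g_T=\mathbf 0$.

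**Entropy.** Draw the invertible matrix $M$ and the vector $\mathbf v$ uniformly and independently. Each $r(\mathbf w)$ is then uniform on $[2^n]$. For $\mathbf w\ne\mathbf w'$, the pair $(r(\mathbf w),r(\mathbf w'))$ is uniform over pairs of distinct values. Fix $\mathbf g$ and let $d=|U(\mathbf g)|$.

For an integer $j\ge1$, the event $\psi(\mathbf g)\le-j$ requires some $\mathbf w\in W(\mathbf g)$ with $r(\mathbf w)\le2^{n-d-j}$. By the union bound, its probability is at most $2^{-j}$.

For an integer $j\ge0$, the event $\psi(\mathbf g)>j$ says that no $\mathbf w\in W(\mathbf g)$ has $r(\mathbf w)\le2^{n-d+j}$. This is impossible if $j\ge d$. Otherwise, the number of such $\mathbf w$ has mean $2^j$. Its variance is at most $2^j$, since the indicators have nonpositive covariances. Chebyshev's inequality gives $\Pr[\psi(\mathbf g)>j]\le2^{-j}$.

Summing the two tails gives $\mathbb E|\psi(\mathbf g)|\le3$ for every $\mathbf g$. Hence some fixed $(M,\mathbf v)$ has $\mathbb E|\psi(\mathbf G)|\le3$. Gibbs' inequality, with reference distribution $2^{-|j|}/3$ on $\mathbb Z$, now yields $\mathsf H(\psi(\mathbf G))\le3+\log3<5$. ∎

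### A.5 Proof of Proposition 7: Grounding All Concepts

Let $L=\lceil\log_{3/2}k\rceil$. If $L^2>\varepsilon k$, then $k=O(\varepsilon^{-2})$, and Corollary 5 gives the result. So assume $L^2\le\varepsilon k$, which implies $k-L\ge2$. Put $t=\lceil\log_{3/2}(12/\varepsilon)\rceil$.

**Selectors.** Call the last $L$ concepts *selectors*, and make each one blind to the earlier selectors. Let $N\in\{0,\dots,L\}$ be the number of leading zeros among the selectors, and include $N$ in the label. When the first $j-1$ selectors are zero, $N$ determines the $j$-th. An optimal extractor therefore predicts the $j$-th selector correctly on those vectors, and by blindness on all vectors. So the selectors are grounded.

**Levels.** Let $k_0=k-L$ and $k_{\ell+1}=k_\ell-\lfloor k_\ell/3\rfloor$. Then $0\le k_{\ell+1}-2\le\frac23(k_\ell-2)$, so $k_L=2$. Include $G_1$ and $G_2$ in the label, which grounds concepts $1$ and $2$.

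For $0\le\ell<L$, level $\ell$ consists of the concepts $k_{\ell+1}+1,\dots,k_\ell$. Its size $q_\ell=\lfloor k_\ell/3\rfloor$ satisfies

$$2q_\ell\le k_{\ell+1},\qquad q_\ell\le k_\ell-2\le(2/3)^\ell k.$$

For each nonempty level, set up Proposition 6 as follows. The $z_i$ are the concepts of the level. The $a_i$ and $a'_i$ are the concepts $1,\dots,2q_\ell$. The set $T$ consists of the first $d_\ell=\max\{\ell-t,0\}$ selectors. Impose the required blind spots, and add a label component that equals the resulting function $\psi_\ell$ if $N\ge d_\ell$ and is blank otherwise.

If $\mathbf g_T=\mathbf 0$, this component is not blank, so equal labels give equal values of $\psi_\ell$. Proposition 6 therefore grounds the levels in the order $L-1,\dots,0$.

**Counting.** Since $\sum_{j\ge1}j(2/3)^j=6$, the number of blind spots is at most

$$2k+\frac{L^2}2+\sum_\ell q_\ell d_\ell\le2k+\frac{\varepsilon k}2+6(2/3)^tk\le(2+\varepsilon)k.$$

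The variable $N$ is a truncated geometric variable, so $\mathsf H(N)\le2$ and $\Pr[N\ge d_\ell]=2^{-d_\ell}$. Each $\psi_\ell$ is independent of $N$. Conditioning on $N$ gives

$$\mathsf H(Y)\le2+2+5\sum_\ell2^{-d_\ell}\le5t+14=O(\log(2/\varepsilon)).\qquad∎$$

### A.6 Proof of Theorem 1: The Three Regimes

All lower bounds follow from Theorem 3. For the upper bounds, let $k$ be large.

**Case $\rho<1$.** Include $k-b$ concepts in the label, which grounds them. Using them as roots, divide the other $b$ concepts into disjoint chains of length at most $\lceil b/(k-b)\rceil=O(1)$. This uses $b$ blind spots. Add the sum of the checksums to the label. By Proposition 4, the pair is shortcut-free and $\mathsf H(Y)\le k-b+\frac12\log k+O(1)$.

**Case $\rho=1$.** Apply Corollary 5.

**Case $1<\rho<2$.** Let $q=\lfloor(b-k)/2\rfloor$. Apply Proposition 7 with $\varepsilon=1$ to the first $q$ concepts. This uses at most $3q$ blind spots and $O(1)$ bits.

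These concepts remain grounded in the problem with $k$ concepts. Indeed, fix the other ground-truth coordinates and marginalize out the other learned ones. A compliant optimum then becomes a compliant optimum of the smaller problem.

Using these $q$ concepts as roots, divide the others into disjoint chains of length at most $\lceil(k-q)/q\rceil=O(1)$, and add the sum of the checksums to the label. The total number of blind spots is at most $3q+(k-q)\le b$. By Proposition 4, the pair is shortcut-free and $\mathsf H(Y)\le\frac12\log k+O(1)$.

**Case $\rho>2$.** Apply Proposition 7 with $\varepsilon=\min\{\rho-2,1\}$. ∎

### A.7 Proof of Theorem 8: Stability

In this proof we encode concept values as $\pm1$.

**Construction.** Start with $k_0=k$. While $k_\ell\ge3$, proceed as follows:

- If $\ell<t$, set $r_\ell=1$ and $k_{\ell+1}=\lceil k_\ell/2\rceil$.
- Otherwise, set $r_\ell=2$ and let $k_{\ell+1}$ be the least positive integer $q$ with $q+\binom q2\ge k_\ell$.

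The sequence strictly decreases and stops at some $k_L=2$. Let $I_\ell=\{k_{\ell+1}+1,\dots,k_\ell\}$. Since $|I_\ell|\le\binom{k_{\ell+1}}{r_\ell}$, we can give the concepts $i\in I_\ell$ distinct sets $R_i\subseteq[k_{\ell+1}]$ of size $r_\ell$. Define

$$\chi_i(\mathbf g)=\prod_{j\in R_i}g_j,\qquad F_\ell(\mathbf g)=\sum_{i\in I_\ell}g_i\chi_i(\mathbf g),\qquad\beta=(g_1,g_2,F_0,\dots,F_{L-1}).$$

At most $k/2^t$ concepts have two blind spots, so $\|R\|\le(1+2^{-t})k$.

For $\ell\ge t$ we have $k_{\ell+1}\le\lceil\sqrt{2k_\ell}\rceil\le2\sqrt{k_\ell}$. Hence $k_{t+j}\le4k^{2^{-j}}$ and $L\le t+\log\log k+O(1)$. It follows that

$$P:=\prod_{\ell<L}k_\ell\le4^Lk^{t+2}=k^{t+2+o(1)}.$$

Each $F_\ell$ takes at most $|I_\ell|+1\le k_\ell$ values, so there are at most $4P$ labels.

**One level.** Fix a compliant extractor and a level $\ell$. Put $n=|I_\ell|$ and

$$\Delta=\sum_{i\in I_\ell}(G_i-C_i)\chi_i(\mathbf G).$$

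Since $\mathbb E[G_i-C_i\mid\mathbf G]=2G_i\delta_i(\mathbf G)$,

$$\mathbb E[F_\ell(\mathbf G)\Delta]=2\sum_{i,j\in I_\ell}\mathbb E\big[G_iG_j\chi_i(\mathbf G)\chi_j(\mathbf G)\delta_i(\mathbf G)\big].$$

If $i\ne j$, choose $l\in R_i\setminus R_j$. Flipping $G_l$ negates $\chi_i$. It leaves the other factors unchanged, because $l\notin I_\ell\cup R_j$ and concept $i$ is blind to $l$. By uniformity, the term vanishes. Only the diagonal terms remain, so

$$\mathbb E[F_\ell(\mathbf G)\Delta]=2\sum_{i\in I_\ell}\Pr[C_i\ne G_i].\tag{6}$$

**Combining the levels.** Let $\mathcal E_\ell$ be the event that $\beta(\mathbf C)\ne\beta(\mathbf G)$ or that $C_j\ne G_j$ for some $j\le k_\ell$. Outside $\mathcal E_{\ell+1}$, we have $\chi_i(\mathbf C)=\chi_i(\mathbf G)$ for all $i\in I_\ell$, and so $\Delta=F_\ell(\mathbf G)-F_\ell(\mathbf C)=0$. Moreover, $|F_\ell(\mathbf G)\Delta|\le2n^2$ always holds. By (6),

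$$\Pr[\mathcal E_\ell]\le\Pr[\mathcal E_{\ell+1}]+\sum_{i\in I_\ell}\Pr[C_i\ne G_i]\le(1+n^2)\Pr[\mathcal E_{\ell+1}]\le k_\ell^2\Pr[\mathcal E_{\ell+1}].$$

The event $\mathcal E_0$ is $\{\mathbf C\ne\mathbf G\}$. The event $\mathcal E_L$ is $\{\beta(\mathbf C)\ne\beta(\mathbf G)\}$, because the label contains the first two concepts. Therefore

$$\Pr[\mathbf C\ne\mathbf G]\le P^2\Pr[\beta(\mathbf C)\ne\beta(\mathbf G)].$$

Finally, $\Pr[\beta(\mathbf C)\ne\beta(\mathbf G)]=\mathbb E[1-p_\theta(Y\mid\mathbf X)]\le\mathcal L$, since $1-x\le-\ln x$. ∎
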